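# Diffusion Earth Mover's Distance Without a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diffusion Earth Mover's Distance (EMD) can be computed on any weighted graph, but its interpretation as a transport cost rests on regularity assumptions, such as an underlying manifold. We ask how far it can be from an earth mover's distance, for any ground metric, when nothing is assumed. For a snowflake parameter $\alpha<1/2$, we construct Gaussian data graphs on $n$ points where the distortion is at least of order $n^\alpha$. We then show that such a failure is always confined to a few vertices. Every graph has a set of stationary measure at least $1-\delta$ on which Diffusion EMD is an EMD up to a factor $O((\delta^{-1}\log n)^\alpha)$, simultaneously for all pairs of distributions. The dependence on both $n$ and $\delta$ is optimal, and vertex-transitive graphs need no exceptional set. Finally, $\alpha=1/2$ is the exact threshold: with logarithmically many scales the loss is polylogarithmic there, and it can be polynomial above.

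## 1. Introduction

Collections of datasets are often compared by treating each one as a distribution on a shared graph. The Diffusion EMD of Tong et al. (2021) diffuses the distributions to dyadic times and takes a weighted $L^1$ distance between the results. Its justification passes to a limit in which the graph becomes a closed Riemannian manifold, where the theory of Leeb & Coifman (2016) applies. The method has since been used on gene networks and medical knowledge graphs (Tong et al., 2022), for which there is no evident limit of this kind.

This raises a basic question: *on an arbitrary graph, is Diffusion EMD an earth mover's distance at all?*

Leeb and Coifman give a positive answer under a *geometric condition*. It asks that, from every starting point, the walk travel an expected distance $O(t^\alpha)$ in time $t$, measured in the diffusion ground distance. We show that this can fail by a polynomial factor. Imposing it only on the supports of the distributions does not repair their argument, because heat leaves the supports and visits the vertices where it fails.

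We use entropy to show that such vertices are rare in every graph. We then use an obstacle problem to modify all witness functions on one small set, so that they behave as if the condition held everywhere.

The contributions are: (1) a distortion bound for Diffusion EMD on every reversible Markov chain; (2) a matching lower bound for Gaussian data graphs; (3) a description of the ground distance by the time two diffusions take to merge; (4) the identification of $\alpha=1/2$ as the threshold for such results.

## 2. Preliminaries

**Notation.** We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\alpha$, and $A\simeq B$ if both directions hold. Measures are row vectors, functions are column vectors, and $\mathbf 1_x$ is the point mass at $x$. The norm $\|\cdot\|_1$ is unweighted, while $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$ for the measure $\pi$ below. We put $\operatorname{osc}f=\max f-\min f$.

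**Optimal Transport.** For a metric $\rho$ on a finite set, $W_\rho(\mu,\nu)$ is the least value of $\mathbb E\rho(X,Y)$ over couplings of $\mu$ and $\nu$. By Kantorovich–Rubinstein duality, it is the maximum of $(\mu-\nu)f$ over 1-Lipschitz *witness functions* $f$.

**Data Diffusion Geometry.** Throughout, $P$ is a stochastic matrix on a set $V$ of $n\ge2$ points, reversible with respect to a positive probability measure $\pi$. This covers the random walk on any undirected weighted graph. The *Gaussian data graph* of a point cloud (Coifman & Lafon, 2006; Tong et al., 2021) is the case

$$
w_{xy}=e^{-\|x-y\|^2/\epsilon},\qquad q_x=\sum_y w_{xy},\qquad \deg_x=\sum_y\frac{w_{xy}}{q_xq_y},\qquad P(x,y)=\frac{w_{xy}}{q_xq_y\deg_x},
\tag{1}
$$

with $\pi(x)$ proportional to $\deg_x$. We set

$$
d_t(x,y)=\|P^t(x,\cdot)-P^t(y,\cdot)\|_1,\qquad J_t=\sum_x\pi(x)\,\mathrm{KL}\big(P^t(x,\cdot)\,\|\,\pi\big).
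$$

The quantity $J:=J_1$ is the mutual information between consecutive steps of the stationary walk. It always satisfies $J\le\log n$.

## 3. Diffusion EMD on an Arbitrary Graph

### 3.1. Formulation

Fix $\alpha\in(0,1)$ and a maximum scale $K\ge1$. For $\gamma=\mu-\nu$, the Diffusion EMD is

$$
\widehat W(\mu,\nu)=\|\gamma(P-I)\|_1+\sum_{k=0}^{K-1}2^{(k+1)\alpha}\big\|\gamma(P^{2^{k+1}}-P^{2^k})\big\|_1+2^{K\alpha}\big\|\gamma P^{2^K}\big\|_1 .
\tag{2}
$$

This is $2^{K\alpha}$ times the formula of Tong et al. (2021), with two conventions.

- We include the finest band $\|\gamma(P-I)\|_1$. Without it, distributions with $\mu P=\nu P$ would be at distance zero.
- We let $P$ act on measures by its adjoint, as Leeb and Coifman do, so that mass is conserved. For symmetric $P$ this makes no difference.

**Definition 1.** For $G\subseteq V$, the *distortion* $\kappa(G)$ is the infimum of those $C\ge1$ for which some metric $\rho$ on $G$ satisfies

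$$
\widehat W(\mu,\nu)\le W_\rho(\mu,\nu)\le C\,\widehat W(\mu,\nu)
$$

for all distributions $\mu,\nu$ supported on $G$.

Only the supports are restricted here. The diffusion in (2) still runs on the whole graph.

It is convenient to work with an equivalent norm and its *diffusion ground distance*:

$$
N(\gamma)=\|\gamma\|_1+\sum_{k=0}^K2^{k\alpha}\|\gamma P^{2^k}\|_1,\qquad
D(x,y)=N(\mathbf 1_x-\mathbf 1_y)=d_0(x,y)+\sum_{k=0}^K2^{k\alpha}d_{2^k}(x,y).
$$

Up to constants, $D$ is the best possible ground metric.

**Lemma 1.** *We have $\widehat W(\mu,\nu)\simeq N(\mu-\nu)\le W_D(\mu,\nu)$. If $|G|\ge2$, then*

$$
\kappa(G)\simeq\sup_{\mu\ne\nu\text{ on }G}\frac{W_D(\mu,\nu)}{N(\mu-\nu)}.
$$

This and the following statements are proved in Appendix A.

### 3.2. Theoretical Relation to EMD

**Theorem 1.** *Let $\alpha\in(0,1/2)$ and $\delta\in(0,1)$. For every reversible $P$, there are a set $G$ with $\pi(G)\ge1-\delta$ and a stochastic matrix $R$ with $R(x,\cdot)=\mathbf 1_x$ for $x\in G$, such that*

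$$
W_D(\mu R,\nu R)\lesssim(1+J/\delta)^\alpha\,\widehat W(\mu,\nu)
$$

*for all $K$ and all distributions $\mu,\nu$ on $V$. In particular, for all distributions supported on $G$,*

$$
\widehat W\lesssim W_D\lesssim(1+J/\delta)^\alpha\,\widehat W,
\qquad\text{so that}\qquad
\kappa(G)\lesssim\Big(\frac{\log n}{\delta}\Big)^{\alpha}.
$$

The bound does not depend on the number of scales, and the graph need not be connected or aperiodic. There are two immediate cases with no exceptional set.

**Corollary 1.1.** *For $\alpha\in(0,1/2)$, we always have $\kappa(V)\lesssim(1+J/\min_x\pi(x))^\alpha$. If $\pi$ is uniform and $P$ is invariant under a transitive group of permutations, then $\kappa(V)\lesssim(\log n)^\alpha$.*

### 3.3. The Ground Distance

Define the *merging time* $\tau(x,y)=\min\big(2^K,\inf\{t:d_t(x,y)\le1\}\big)$.

**Corollary 1.2.** *Let $\alpha$, $\delta$ and $G$ be as in Theorem 1.*

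*(i) For $x,y\in G$, we have $\tau(x,y)^\alpha\lesssim D(x,y)\lesssim(1+J/\delta)^\alpha\,\tau(x,y)^\alpha$.*

*(ii) Let the graph be connected, with hop distance $\rho$. Suppose there are $a,\eta>0$ such that*

$$
\sum_yP^t(x,y)\rho(x,y)\le a\sqrt t\ \text{ for all }x,t,\qquad d_t(x,y)\le2-\eta\ \text{ whenever }t\ge a\rho(x,y)^2.
$$

*Put $\rho_K=\min(\rho^2,2^K)^\alpha$. Then, for distributions on $G$ and with constants also depending on $a,\eta$,*

$$
W_{\rho_K}\lesssim\widehat W\lesssim(1+J/\delta)^\alpha\,W_{\rho_K}.
$$

The corresponding result of Leeb & Coifman (2016, Thm. 2) loses only a constant. However, it requires the kernel to be Hölder continuous with some exponent $\Theta$, and in the diffusive case it requires $\alpha<\Theta/2$. Part (ii) involves no Hölder exponent and reaches the values of $\alpha$ near $1/2$ that are used in practice.

## 4. Results on Extremal Graphs

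Three families of graphs show the limits of Theorem 1.

**Clusters joined by rare points.** We place a cluster at each vertex of a hypercube and a single bridging point on each edge. Any two bridges remain distinguishable for a long time. Yet suitable mixtures of bridges feed the clusters identically, so Diffusion EMD quickly stops seeing their difference.

**Theorem 2.** *For every integer $r\ge5$ and every $\delta\in(0,1/4]$, there is a Gaussian data graph on $n\simeq r2^r/\delta$ points with the following property. For $\alpha\in(0,1/2]$, $K\ge6\log_2n$ and every $G$ with $\pi(G)\ge1-\delta$,*

$$
\kappa(G)\gtrsim\Big(\frac r\delta\Big)^\alpha\simeq\Big(\frac{\log(\delta n)}{\delta}\Big)^\alpha .
$$

*Its stationary measure is within a factor $1+n^{-2}$ of uniform.*

This matches Theorem 1 whenever $\delta\ge n^{-c}$ for a fixed $c<1$. Taking $r=5$ and $\delta\to0$ gives $\kappa(V)\gtrsim n^\alpha$, so the exceptional set is necessary. The lower bound also holds for the formula of Tong et al. (2021) without our two conventions.

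**The hypercube.** Let $P$ resample a uniformly chosen coordinate of $\{\pm1\}^r$, with $2^K\ge r\ge2$. Testing against a coordinate function gives $d_t(x,y)\ge2(1-1/r)^t$ for $x\ne y$, hence $D(x,y)\gtrsim r^\alpha$. The uniform distributions $\mu,\nu$ on the even and odd points satisfy $\mu P=\nu P$, so $N(\mu-\nu)=2$. Thus $\kappa(V)\gtrsim(\log n)^\alpha$, and the transitive bound in Corollary 1.1 is sharp.

**The cycle.** The cycle shows that the restriction on $\alpha$ cannot be relaxed beyond its endpoint.

**Theorem 3.** *(i) Let $\alpha=1/2$. For every reversible $P$, every $K$ and every $\delta\in(0,1)$, there is a set $G$ with $\pi(G)\ge1-\delta$ and*

$$
\kappa(G)\lesssim K+K^{3/2}\sqrt{J/\delta}.
$$

*(ii) Let $\alpha\in(1/2,1)$, let $P$ be the lazy simple walk on a cycle of length $n\ge4$, and let $2^K\ge n^2$. Every $G$ with $\pi(G)>2/3$ has $\kappa(G)\gtrsim n^{2\alpha-1}$.*

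## 5. Conclusion

For $\alpha<1/2$, reversibility alone makes Diffusion EMD a transport distance on all but a $\delta$ fraction of a graph, with optimal distortion $(\delta^{-1}\log n)^\alpha$. Two smaller gaps remain. For nearly uniform $\pi$ and no exceptional set, we locate the worst distortion only between $n^\alpha$ and $(n\log n)^\alpha$. At $\alpha=1/2$, we have not determined the optimal power of $K$.

# Supplemental Material

Appendix A develops the tools and proves the results in the order stated. Appendix B discusses earlier work and the origin of the tools.

## A. General framework and proofs

### A.1. General framework

The first lemma is the usual telescoping argument, as in Leeb & Coifman (2016). It identifies witness functions that Diffusion EMD controls.

**Lemma 2.** *Suppose $\|F-P^{2m}F\|_\infty\le Bm^\alpha$ for all integers $m\ge1$, and $\operatorname{osc}F\le B2^{K\alpha}$. Then $|\gamma F|\le B\,N(\gamma)$ for every $\gamma$ of total mass zero.*

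*Proof.* Pair $F$ with each term of

$$
\gamma=\gamma(I-P^2)+\sum_{k=1}^{K-1}\gamma P^{2^k}(I-P^{2^k})+\gamma P^{2^K}.
$$

The last term has mass zero, so there we may replace $F$ by $F-\min F$. ∎

**Entropy.** Let $(X_t)$ be the stationary walk. Put $a_0=0$ and $a_k=J_{2^{k-1}}-J_{2^k}$ for $k\ge1$, so that $\sum_ka_k\le J$. The next lemma is a form of the entropy method of Erschler & Karlsson (2010) and Benjamini et al. (2015).

**Lemma 3.** *For $k,j\ge1$, we have $\mathbb E\,d_{2^k}(X_0,X_{2j})^2\le16\,a_k\,j\,2^{-k}$.*

*Proof.* The measure $P^{t+j}(X_0,\cdot)$ is the conditional mean of $P^t(X_j,\cdot)$ given $X_0$. Expanding the logarithm therefore gives

$$
J_t-J_{t+j}=\mathbb E\,\mathrm{KL}\big(P^t(X_j,\cdot)\,\|\,P^{t+j}(X_0,\cdot)\big).
$$

For $j=1$, the right side is nonnegative, and it is nonincreasing in $t$ by the data processing inequality. Hence, for $t=2^k$,

$$
J_t-J_{t+j}\le j(J_t-J_{t+1})\le 2ja_k/t .
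$$

By Pinsker's inequality, $Z=\|P^t(X_j,\cdot)-P^{t+j}(X_0,\cdot)\|_1$ satisfies $\mathbb EZ^2\le4ja_k/t$. Now

$$
d_t(X_0,X_{2j})\le\|P^t(X_0,\cdot)-P^{t+j}(X_j,\cdot)\|_1+\|P^t(X_{2j},\cdot)-P^{t+j}(X_j,\cdot)\|_1 .
$$

By reversibility, both terms on the right have the law of $Z$. The second moment of the left side is thus at most $4\,\mathbb EZ^2$. ∎

**A fractional Laplacian.** Fix $\beta\in(0,1/2]$ and write $1-(1-z)^\beta=\sum_{j\ge1}c_jz^j$. Then

$$
c_j=\frac\beta j\prod_{1\le i<j}\Big(1-\frac\beta i\Big),\qquad \sum_{j>m}c_j=\prod_{1\le i\le m}\Big(1-\frac\beta i\Big).
$$

Using $1-x\le e^{-x}$, we obtain

$$
0<c_j\le\beta j^{-1-\beta},\qquad\sum_jc_j=1,\qquad\sum_{j>m}c_j\le m^{-\beta}\quad\text{for real }m>0.
\tag{3}
$$

Define

$$
S=\sum_{j\ge1}c_jP^{2j},\qquad A=I-S=(I-P^2)^\beta,\qquad
\phi_k(x)=2^{k\beta}\sum_yS(x,y)\,d_{2^k}(x,y)\quad(k\ge0).
$$

The matrix $S$ is stochastic and reversible with respect to $\pi$. The function $\phi=\sup_{k\ge0}\phi_k$ measures how irregular the graph is at each vertex.

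**Lemma 4.** *(a) For every function $F$ and integer $m\ge1$, we have $\|F-P^{2m}F\|_\infty\le4m^\beta\|AF\|_\infty$.*

*(b) For $\Lambda\ge2$ and $k\ge0$,*

$$
\|(\phi_k-2\Lambda^\beta)_+\|_2\le2\sqrt{a_k}\;2^{k(\beta-1/2)}\sum_{1\le j\le2^k/\Lambda}j^{-1/2-\beta}.
$$

*(c) If $\beta<1/2$ and $\Lambda\ge2$, then $\phi$ is finite and*

$$
\|(\phi-2\Lambda^\beta)_+\|_2^2\le16(1-2\beta)^{-2}J\,\Lambda^{2\beta-1}.
$$

*Proof.* (a) Write $(1-z)^{-\beta}=\sum_{j\ge0}b_jz^j$, and set $b_j=0$ for $j<0$. The sequence $(b_j)_{j\ge0}$ decreases to zero, so

$$
\sum_j|b_j-b_{j-m}|=2\sum_{j<m}b_j=2\prod_{1\le i<m}(1+\beta/i)\le4m^\beta .
$$

We have the identity of absolutely summable power series

$$
1-z^m=(1-z)^\beta\sum_j(b_j-b_{j-m})z^j.
$$

Substitute for $z$ the $L^\infty$ contraction $P^2$.

(b) Expand $S$ in the definition of $\phi_k$. By (3) and $d_t\le2$, the terms with $j>2^k/\Lambda$ contribute at most $2\Lambda^\beta$. For $k=0$ there are no other terms. For $k\ge1$, Jensen's inequality and Lemma 3 show that the function $x\mapsto\sum_yP^{2j}(x,y)d_{2^k}(x,y)$ has $L^2(\pi)$ norm at most $4\sqrt{a_kj2^{-k}}$. Sum over the remaining $j$, using $c_j\le\frac12j^{-1-\beta}$.

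(c) We have $\sum_{j\le m}j^{-1/2-\beta}\le m^{1/2-\beta}/(1/2-\beta)$. The bound in (b) is therefore at most $4(1-2\beta)^{-1}\sqrt{a_k}\,\Lambda^{\beta-1/2}$. Now use

$$
(\phi-2\Lambda^\beta)_+^2\le\sum_k(\phi_k-2\Lambda^\beta)_+^2\qquad\text{and}\qquad\sum_ka_k\le J.\qquad∎
$$

**An obstacle problem.** The last tool truncates $Af$ while changing $f$ only on a small set. It is a linear variant of the Brézis–Strauss decomposition (see Appendix B). We need a single stochastic matrix that works for all $f$.

**Lemma 5.** *Let $g\ge0$ be a function on $V$, and let $0\le\theta<\lambda$. There are a set $G$ and a stochastic matrix $R$, with $R(x,\cdot)=\mathbf 1_x$ for $x\in G$, such that*

*(a) $\pi(V\setminus G)\le(\lambda-\theta)^{-2}\|(g-\theta)_+\|_2^2$;*

*(b) $\|ARf\|_\infty\le\lambda$ for every $f$ with $|Af|\le g$ pointwise.*

*Proof.* By reversibility, $S$ is block diagonal over its communicating classes. Both sides of (a) add over the classes, so we may assume that $S$ is irreducible.

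If $\langle g,1\rangle\ge\lambda$, take $G=\emptyset$ and $R(x,\cdot)=\pi$. Then $ARf=0$, and (a) follows from Jensen's inequality.

Otherwise, minimize

$$
\mathcal E(u)=\tfrac12\langle u,Au\rangle+\langle\lambda-g,u\rangle\qquad\text{over }u\ge0.
$$

To see that a minimizer exists, write $u=u_0+c$ with $c=\min u\ge0$. Then $\mathcal E(u)=\mathcal E(u_0)+c(\lambda-\langle g,1\rangle)$. By irreducibility, $\langle u_0,Au_0\rangle$ is at least a positive multiple of $\|u_0\|_\infty^2$. So $\mathcal E$ is coercive on $\{u\ge0\}$.

Let $u$ be a minimizer, and put $\Omega=\{u>0\}$ and $G=V\setminus\Omega$. The first-order conditions are

$$
\tilde g:=g-Au\le\lambda\ \text{ on }V,\qquad\tilde g=\lambda\ \text{ on }\Omega.
\tag{4}
$$

*Proof of (a).* Let $h=(\tilde g-\theta)_+$. It attains its maximum at every point of $\Omega$, so $Ah\ge0$ there. Hence $\langle h,Au\rangle=\langle Ah,u\rangle\ge0$, and

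$$
\|h\|_2^2=\langle h,g-\theta\rangle-\langle h,Au\rangle\le\|h\|_2\,\|(g-\theta)_+\|_2 .
$$

Since $h=\lambda-\theta$ on $\Omega$, this proves (a).

*Construction of $R$.* Consider the matrix on $\Omega$ given by

$$
M=\operatorname{diag}(1+\lambda/u)-S|_{\Omega\times\Omega}.
$$

The row sums of $\operatorname{diag}(1+\lambda/u)^{-1}S|_{\Omega\times\Omega}$ are less than one. By the Neumann series, $M^{-1}$ exists and has nonnegative entries. Since $u$ vanishes on $G$, (4) gives $M(u|_\Omega)=g|_\Omega$.

For any $f$, let $v=M^{-1}\big((Af)|_\Omega\big)$, extended by zero on $G$, and define $Rf=f-v$. Then $R$ is linear, $Rf=f$ on $G$, and $R1=1$. On $\Omega$, the equation for $v$ reads

$$
ARf=\frac\lambda u\,v=\frac\lambda u\,(f-Rf).
\tag{5}
$$

Equivalently, $M\big((Rf)|_\Omega\big)=(\lambda/u)f+S(f1_G)$ on $\Omega$. Thus $R$ preserves nonnegativity and is stochastic.

*Proof of (b).* If $|Af|\le g$, then $|v|\le M^{-1}(g|_\Omega)=u$ on $\Omega$. So (5) gives $|ARf|\le\lambda$ on $\Omega$. On $G$ we have $u=v=0$, and therefore

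$$
|ARf|=|Af+Sv|\le g+Su=g-Au\le\lambda.\qquad∎
$$

### A.2. Proofs of Section 3

**Proof of Lemma 1.** The triangle inequality gives $\widehat W\le3N$. Conversely, write $\gamma$ and each $\gamma P^{2^k}$ as $\gamma P^{2^K}$ minus the intervening bands. A term of weight $2^{j\alpha}$ in (2) then receives total coefficient at most $1+\sum_{k\le j}2^{k\alpha}\lesssim2^{j\alpha}$. Hence $N\lesssim\widehat W$.

For any coupling $(X,Y)$ of $\mu$ and $\nu$, convexity gives

$$
N(\mu-\nu)\le\mathbb E\,N(\mathbf 1_X-\mathbf 1_Y)=\mathbb E\,D(X,Y).
$$

So $N\le W_D$, and the choice $\rho=3D$ gives the upper bound on $\kappa(G)$.

For the lower bound, suppose $\widehat W\le W_\rho\le C\widehat W$ on $G$. Point masses give $D\lesssim\rho$ on $G$, and so $W_D\lesssim W_\rho\le3CN$. ∎

**Proof of Theorem 1.** Set

$$
\beta=\frac{\alpha+1/2}{2},\qquad\Lambda=2+\frac{16J}{(1-2\beta)^2\delta}\simeq1+\frac J\delta .
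$$

Apply Lemma 5 with $g=\phi$, $\theta=2\Lambda^\beta$ and $\lambda=3\Lambda^\beta$. The resulting $G$ and $R$ do not depend on $K$. By Lemma 4(c),

$$
\pi(V\setminus G)\le\frac{16J}{(1-2\beta)^2\Lambda}\le\delta .
$$

Let $f$ be 1-Lipschitz for $D$. We claim that

$$
\|Rf-P^{2m}Rf\|_\infty\lesssim(\Lambda m)^\alpha\qquad\text{for all integers }m\ge1.
\tag{6}
$$

Put $s=\Lambda m$ and consider the pseudometric formed by the scales above $s$:

$$
D_{>s}=\sum_{k\le K:\ 2^k>s}2^{k\alpha}d_{2^k}.
$$

Since $d_t\le2$, we have $0\le D-D_{>s}\lesssim s^\alpha$. Define

$$
f_1(x)=\min_y\,[f(y)+D_{>s}(x,y)],\qquad f_0=f-f_1 .
$$

Taking $y=x$ gives $f_0\ge0$. The inequality $f(y)\ge f(x)-D(x,y)$ gives $f_0\lesssim s^\alpha$. As $R$ is stochastic, $\|Rf_0\|_\infty\lesssim s^\alpha$.

The function $f_1$ is 1-Lipschitz for $D_{>s}$. Since $\alpha<\beta$,

$$
|Af_1(x)|\le\sum_yS(x,y)D_{>s}(x,y)\le\sum_{2^k>s}2^{k(\alpha-\beta)}\phi_k(x)\lesssim s^{\alpha-\beta}\phi(x).
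$$

By Lemma 5(b) and linearity, $\|ARf_1\|_\infty\lesssim s^{\alpha-\beta}\Lambda^\beta$. Applying Lemma 4(a) to $Rf_1$, we obtain

$$
\|Rf-P^{2m}Rf\|_\infty\le2\|Rf_0\|_\infty+4m^\beta\|ARf_1\|_\infty\lesssim s^\alpha+(\Lambda m)^\beta s^{\alpha-\beta}=2(\Lambda m)^\alpha .
$$

This is (6).

We also have $\operatorname{osc}Rf\le\operatorname{osc}f\le\max D\lesssim2^{K\alpha}$. Lemma 2 now gives

$$
(\mu R-\nu R)f\lesssim\Lambda^\alpha N(\mu-\nu).
$$

Maximize over $f$ and apply Lemma 1. Distributions supported on $G$ are fixed by $R$, which gives the remaining claims. ∎

**Proof of Corollary 1.1.** For the first claim, take $\delta=\frac12\min_x\pi(x)$, which forces $G=V$.

In the transitive case $\phi$ is constant. With $\delta=1/2$ and $\Lambda$ as above, Lemma 4(c) gives $\phi\le3\Lambda^\beta$. Thus $G=V$ and $R=I$ satisfy the conclusions of Lemma 5, and the preceding proof applies to them. ∎

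**Proof of Corollary 1.2.** We first show that, for $x,y\in G$ and an integer $t\ge1$,

$$
d_t(x,y)\le2-\eta\quad\Longrightarrow\quad D(x,y)\lesssim\eta^{-1}(\Lambda t)^\alpha .
\tag{7}
$$

Let $\Delta=D(x,y)$, $f=\min(D(x,\cdot),\Delta)$ and $F=Rf$. Then $0\le F\le\Delta$, $F(x)=0$ and $F(y)=\Delta$. By (6) and $d_{2t}\le d_t$,

$$
\Delta\le C_\alpha(\Lambda t)^\alpha+|P^{2t}F(y)-P^{2t}F(x)|\le C_\alpha(\Lambda t)^\alpha+(1-\eta/2)\Delta .
$$

This proves (7).

(i) Assume $x\ne y$. If $\tau=2^K$, the upper bound follows from $D\lesssim2^{K\alpha}$. Otherwise it is (7) with $\eta=1$. For the lower bound, if $\tau=1$, use $D\ge2$. If $\tau>1$, choose $k$ with $2^k<\tau\le2^{k+1}$. Then $d_{2^k}(x,y)>1$, so $D\ge(\tau/2)^\alpha$.

(ii) Applying (7) with $t=\lceil a\rho(x,y)^2\rceil$, together with $D\lesssim2^{K\alpha}$, gives $D\lesssim\Lambda^\alpha\rho_K$ on $G$. The upper bound follows from $N\le W_D$.

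If $f$ is 1-Lipschitz for the metric $\rho_K$, then $\operatorname{osc}f\le2^{K\alpha}$, and Jensen's inequality gives $\|f-P^{2m}f\|_\infty\le(a\sqrt{2m})^{2\alpha}$. Lemma 2 gives the lower bound. ∎

### A.3. Proofs of Section 4

**Proof of Theorem 2.**

*The point cloud.* Let $L=\lfloor r/(8\delta)\rfloor\ge2$. Take mutually orthonormal vectors $y_v$, $z_{v,i}$ and $z_e$, where $v\in\{\pm1\}^r$, $1\le i\le L$, and $e$ ranges over the edges of the cube. The cloud consists of

- a *cluster* $C_v=\{y_v+z_{v,i}/\sqrt2:1\le i\le L\}$ for each vertex $v$;
- a *bridge* $y_v+y_{v'}+z_e/\sqrt2$, also denoted by $e$, for each edge $e=vv'$.

Thus $n=2^r(L+r/2)\ge144$, and

$$
r2^r/8\le\delta n\le r2^r/4 .
\tag{8}
$$

Distinct points in one cluster have squared distance 1. A bridge $vv'$ and a point of $C_v\cup C_{v'}$ have squared distance 2, and we call such a pair *adjacent*. All other distinct pairs have squared distance at least 3, and we call them *far*.

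Choose $\epsilon$ so that $\zeta:=e^{-1/\epsilon}=n^{-3}$, and put $\sigma=n\zeta=n^{-2}$. In (1) we have $1\le q_x\le1+\sigma$ and $(1+\sigma)^{-1}\le\deg_x\le1$. Therefore

$$
|P(x,y)-w_{xy}|\le2\sigma w_{xy},\qquad\frac1{1+\sigma}\le n\pi(x)\le1+\sigma,\qquad\sum_{y\text{ far from }x}P(x,y)\le2\sigma\zeta^2 .
\tag{9}
$$

*Distinct bridges are far apart in $D$.* For $1\le i\le r$, let $f_i$ equal $v_i$ on $C_v$ and $(v_i+v_i')/2$ at the bridge $vv'$.

At a cluster point, exactly one adjacent bridge has a different value of $f_i$, and the difference has size 1. At a bridge, the differences to the $2L$ adjacent points sum to zero and have size at most 1. By (9),

$$
\|Pf_i-f_i\|_\infty\le\big(\max(1+2\sigma,\,4L\sigma)+4\sigma\big)\zeta^2\le2\zeta^2 .
$$

Hence $\|P^tf_i-f_i\|_\infty\le2t\zeta^2$.

For bridges $e\ne e'$, some $i$ has $|f_i(e)-f_i(e')|\ge1$. Since $|f_i|\le1$, it follows that $d_t(e,e')\ge1/2$ for $t\le\zeta^{-2}/8$. As $2^K\ge\zeta^{-2}$,

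$$
D(e,e')\gtrsim\zeta^{-2\alpha}.
\tag{10}
$$

*Two mixtures of bridges in $G$.* There are $r2^{r-1}$ bridges. By (8) and (9), $|V\setminus G|\le(1+\sigma)r2^{r-2}$. So $G$ contains at least $(1-\sigma)r2^{r-2}>2^r$ bridges.

By a dimension count, there is a nonzero signed measure $\gamma$ on these bridges with

$$
\sum_{e\ni v}\gamma(e)=0\qquad\text{for every }v\in\{\pm1\}^r.
\tag{11}
$$

Summing over $v$ shows that $\gamma$ has mass zero. Normalize it so that $\gamma=\mu-\nu$, with $\mu,\nu$ distributions of disjoint support. By (10), $W_D(\mu,\nu)\gtrsim\zeta^{-2\alpha}$.

*Their Diffusion EMD is small.* Put $\omega=2L\zeta^2$. By (9), the row of $P$ at a bridge $e=vv'$ differs from the probability vector

$$
(1-\omega)\mathbf 1_e+\zeta^2\sum_{x\in C_v\cup C_{v'}}\mathbf 1_x
$$

by at most $(4L+2)\sigma\zeta^2$ in total off the diagonal. It thus differs by at most $6\sigma\omega$ in $\ell^1$. By (11), the cluster terms cancel in $\gamma P$, so $\|\gamma P-(1-\omega)\gamma\|_1\le12\sigma\omega$. Iterating gives

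$$
\|\gamma P^t\|_1\le2e^{-\omega t}+12\sigma .
\tag{12}
$$

For very large $t$ we use mixing. The adjacent pairs form a connected graph on $V$, and each has $\pi(x)P(x,y)\ge\zeta^2/(2n)$. Cauchy–Schwarz along a path from a minimum to a maximum of $f$ gives

$$
\langle f,(I-P)f\rangle\ge\frac{\zeta^2}{2n^2}(\operatorname{osc}f)^2 .
$$

So the spectral gap is at least $\zeta^2/(2n^2)$. The spectrum is nonnegative, because $P(x,x)\ge3/4$. Hence

$$
\|\gamma P^t\|_1\le\|P^t(\gamma/\pi)\|_2\le2\sqrt{2n}\,e^{-t\zeta^2/(2n^2)}.
\tag{13}
$$

Use (12) for dyadic times up to $t_*=n^3\zeta^{-2}$, and (13) beyond. This gives

$$
N(\gamma)\lesssim\omega^{-\alpha}+\big(\sigma+\sqrt n\,e^{-n/2}\big)t_*^\alpha\lesssim\zeta^{-2\alpha}\big(L^{-\alpha}+n^{3\alpha-2}\big)\lesssim\zeta^{-2\alpha}L^{-\alpha},
$$

where the last step uses $\alpha\le1/2$ and $L\le n$. By Lemma 1, $\kappa(G)\gtrsim L^\alpha\simeq(r/\delta)^\alpha$. ∎

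*Remark.* Neither convention of Section 3.1 matters in this example. Since $P(x,x)\ge3/4$, we have $\|\gamma(P-I)\|_1\le\frac12\|\gamma\|_1\le\|\gamma P\|_1$, so the finest band changes (2) by a factor of at most 2. Moreover, the proof uses only measures on bridges, where $\pi$ takes a constant value $\pi_0$ by symmetry. For these, the actions on functions and on measures are related by $(P^t\gamma^\top)(x)=\frac{\pi_0}{\pi(x)}(\gamma P^t)(x)$, and the ratio is bounded above and below by (9).

**Proof of Theorem 3.** (i) Take $\beta=1/2$, $g=2+\sum_{k=0}^K\phi_k$ and $\theta=2+2\sqrt2(K+1)$. Lemma 4(b) with $\Lambda=2$, followed by Cauchy–Schwarz, gives

$$
\|(g-\theta)_+\|_2\le\sum_{k=1}^K2k\sqrt{a_k}\le2K^{3/2}\sqrt J .
$$

Apply Lemma 5 with $\lambda=\theta+1+2K^{3/2}\sqrt{J/\delta}$, so that $\pi(G)\ge1-\delta$.

Every $f$ that is 1-Lipschitz for $D$ satisfies $|Af|\le g$. By Lemmas 5(b) and 4(a), $\|Rf-P^{2m}Rf\|_\infty\le4\lambda\sqrt m$. Also $\operatorname{osc}Rf\lesssim2^{K/2}$. Lemma 2 now gives $W_D\lesssim\lambda N$ for distributions on $G$, and Lemma 1 concludes.

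(ii) The set $G$ contains three consecutive points $x-1,x,x+1$. Let $\mu=\mathbf 1_x$ and $\nu=\frac12(\mathbf 1_{x-1}+\mathbf 1_{x+1})$. Testing against the eigenfunction $y\mapsto\sin(2\pi(y-x)/n)$ gives

$$
d_t(x,x\pm1)\ge\cos^{2t}(\pi/n)\sin(2\pi/n)\gtrsim1/n\qquad\text{for }t\le n^2.
$$

Hence $W_D(\mu,\nu)\gtrsim n^{2\alpha-1}$.

On $\mathbb Z$, the law of $t$ lazy steps is a shift of the convolution square of $\mathrm{Bin}(t,1/2)$. The first difference of that binomial has $\ell^1$ norm twice its largest mass, which is $O(t^{-1/2})$. The second difference of its convolution square therefore has norm $O(1/t)$. Projecting to the cycle gives $\|(\mu-\nu)P^t\|_1\lesssim1/t$. Since $\alpha<1$, we get $N(\mu-\nu)\lesssim1$, and Lemma 1 concludes. ∎

## B. Related Work

The closest work is that of Leeb & Coifman (2016). They introduced the diffusion ground distance and proved its EMD equivalent to a multiscale norm under their geometric condition. Tong et al. (2021; 2022) carry this over to graphs through a manifold limit. Grigor'yan & Liu (2015) compare metric and semigroup smoothness under heat kernel estimates. González-Pérez (2019) studies Hölder classes defined by a general Markov semigroup, with a curvature hypothesis for his Riesz transform bounds. We know of no earlier distortion bound for Diffusion EMD on all graphs, and no earlier lower bound valid against all ground metrics.

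A second line of work starts from a metric and constructs an embedding. EMD over any $n$-point metric embeds into $L^1$ with distortion $O(\log n)$ (Charikar, 2002; Fakcharoenphol et al., 2004), and this is optimal already for grids (Gartland et al., 2026). Here the embedding is given and the metric is sought, so those results do not bound $\kappa$. Exceptional sets appear in metric embeddings with outliers (Sidiropoulos & Wang, 2015). They also appear in Lusin-type approximation (Ambrosio et al., 2018), where the set depends on the function being approximated. Theorem 1 requires one set for all witness functions.

The tools of Appendix A.1 have the following sources. Monotonicity of entropy increments goes back to Kaimanovich & Vershik (1983), and their use in comparing walks from nearby points to Erschler & Karlsson (2010) and Benjamini et al. (2015). The obstacle problem (4) belongs to the theory of Brézis & Strauss (1973), and the matrix $R$ is in the spirit of the filling scheme of Rost (1971). Fractional obstacle problems were recently applied to Riesz transforms by Ouyang et al. (2026) and, on graphs and with the binomial expansion used here, by Wang (2026). The domination $|v|\le u$ also appears in Bañuelos et al. (2026), for a nonlinear decomposition of a single function. What the present argument adds is to place the obstacle on the entropy-controlled envelope $\phi$ and to realize the truncation by a stochastic matrix. This permits the splitting $f=f_0+f_1$ at every scale, which gives the optimal exponent with no loss in $K$.
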